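\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mon}{\mathfrak{m}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\title{Learning Nonlinear Functionals of a Periodic Drift in Continuous Time: The Minimax Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent in continuous time (SGDCT) fits a model to the drift of a diffusion. It relies on the fact that the gradient of its objective is affine in the unknown drift. The value of that objective, the entropy production rate, and the gradients of other losses are nonlinear in the drift. This paper determines how fast such quantities can be learned from one trajectory of length $T$. We consider a stationary diffusion with identity diffusion matrix on a torus of dimension $m\ge3$, whose drift is $\beta$-H\"older and need not be a gradient. For smooth integral functionals of the drift and the invariant density we find the minimax rate up to a factor $T^{\varepsilon}$. The lower bound requires a non-degeneracy condition. The exponent depends on the degree of the functional and exceeds $\beta/(2\beta+2)$ in every dimension, whereas in the white noise model it tends to zero as the dimension grows. For the SGDCT objective and for entropy production it equals $\min\{1/2,\,4\beta/(4\beta+\min\{m,4\beta+4\})\}$. The entropy of the invariant law can be estimated at rate $T^{-1/2+\varepsilon}$ for every $\beta>0$. Constants depend on the dimension.
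\end{abstract}

\section{Introduction}

Consider a diffusion on the torus $\T=\R^m/\mathbb{Z}^m$,
\begin{equation}\label{eq:sde}
dX_t=f(X_t)\,dt+dW_t ,
\end{equation}
with unknown drift $f$ and invariant density $\pi$. Given a model $f_\theta$, the SGDCT algorithm of Sirignano and Spiliopoulos \cite{SS17,SS20} uses the observed path to minimize
\begin{equation}\label{eq:gbar}
\bar g(\theta)=\frac12\int |f_\theta(x)-f(x)|^2\,\pi(x)\,dx .
\end{equation}
The central limit theorem of \cite{SS20}, proved on $\R^m$, shows that the minimizer is learned at the parametric rate. The algorithm exists because $\nabla_\theta\bar g$ has an integrand that is affine in $f$, so that $f(X_t)\,dt$ can be replaced by $dX_t$.

This replacement fails for any integrand that is nonlinear in $f$, because $dX_t/dt$ has no square. In particular, SGDCT never sees its own loss. After a non-convex model has converged, the algorithm does not tell us whether $\bar g$ is close to zero. The same obstacle appears for losses other than least squares, and for the entropy production rate \cite{JQQ}
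\begin{equation}\label{eq:ep}
\mathrm{EP}(f)=2\int\big|f-\tfrac12\nabla\log\pi\big|^2\,\pi\,dx .
\end{equation}
All of these quantities have the form
\begin{equation}\label{eq:Phi}
\Phi(f)=\int_{\T}F\big(x,\pi(x),f(x),\nabla\log\pi(x)\big)\,\pi(x)\,dx .
\end{equation}
We ask how accurately $\Phi(f)$ can be estimated from $(X_t)_{0\le t\le T}$ when $f$ is only known to be $\beta$-H\"older.

Drift estimation is usually compared with the Gaussian white noise model. In that model a quadratic functional has minimax rate $T^{-r}$ with
\begin{equation}\label{eq:classical}
r=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+m}\Big\},
\end{equation}
which tends to zero as $m$ grows. We show that this comparison gives the wrong answer in high dimension.

\subsection{Contributions of this paper}

For an integer $p\ge1$ define
\begin{equation}\label{eq:rp}
r_p=\frac{p^2\beta}{2p\beta+(p-1)\min\{m,\,2p(\beta+1)\}} .
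\end{equation}
Let $F$ be smooth, and let $P$ be its degree as a polynomial in the last two arguments, with $P=\infty$ if it is not a polynomial. For a stationary process, $m\ge3$ and non-degenerate $F$, we prove that the minimax rate is
\[
T^{-r+o(1)},\qquad r=\min_{1\le p\le P}r_p .
\]
See Theorems \ref{T:upper} and \ref{T:lower}. No reversibility is assumed, and the estimator needs only a lower bound on $\beta$. There are three main consequences.
\begin{enumerate}
\item \emph{The exponent is bounded below independently of the dimension.} We always have $r>\beta/(2\beta+2)$, the exponent for estimating a function of two variables.
\item \emph{The degree matters.} In high dimension a cubic functional is strictly harder than a quadratic one, a quartic is harder still, and so on. For a non-polynomial functional the exponent passes through infinitely many plateaus as $m$ grows.
\item \emph{Nonlinearity in $\pi$ does not lower the exponent.} Functionals with $P\le1$, such as the entropy $-\int\pi\log\pi$, can be estimated at rate $T^{-1/2+\varepsilon}$ for every $m\ge3$ and $\beta>0$.
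\end{enumerate}

The formula has a simple heuristic explanation. If the path enters a ball of radius $\ell$, it spends a total time of order $\ell^2+T\ell^m$ there. The term $T\ell^m$ comes from returns to the ball, and it is all that the white noise model sees. The term $\ell^2$ comes from a single visit and does not depend on $m$. A term of degree $p$ needs $p$ measurements of the drift in one place, and one may hope to take all of them during a single visit.

The difficulty is that nearby increments are not repeated measurements. The noise in one increment determines where the next one is taken. For smooth $f$, the velocity autocorrelation at lag $0+$ equals $\int(|f|^2+\dv f)\,\pi$, and for a gradient drift this is $-\int|f|^2\pi$. The obvious estimator of $\int|f|^2\pi$ can therefore even have the wrong sign.

Our proof has three ingredients. First, we construct a statistic of two nearby observations whose first-order mean is a prescribed local average of the drift, however the path arrives and leaves. Second, we order these statistics along the path so that their product has bounded importance weights. Third, we show that the bias of such a product is a sum of smaller functionals of the same kind, so that it can be removed to any order. Writing the generator in divergence form ensures that each correction costs only logarithmic factors in the variance.

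\subsection{Literature Review}

Convergence and asymptotic normality of SGDCT are proved in \cite{SS17,SS20}, and a quantitative central limit theorem is given in \cite{BDS}. These papers study the minimizer of (\ref{eq:gbar}). Classical inference for ergodic diffusions is reviewed in \cite{Kut}. In several dimensions, \cite{DR} proves local asymptotic equivalence with a Gaussian shift when the smoothness is large relative to the dimension, and \cite{NR} proves Bernstein--von Mises theorems for periodic drifts in dimension at most three. It is known that the invariant density can be estimated faster from a continuous path than from independent samples \cite{DR,Str}, although that exponent still tends to zero with the dimension. We are not aware of earlier minimax rates for the class (\ref{eq:Phi}) in high dimension. Estimation of entropy production from trajectories is an active subject in physics; see for example \cite{FR}.

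For independent data and white noise, exponents of the form (\ref{eq:classical}) go back to \cite{BR,DN}, with lower bounds for general integral functionals in \cite{BM}. In those models, higher powers are estimated at the rate of the square \cite{KP,TLRV}. Our multiscale truncation in Section \ref{S:upper} follows the idea of these last two papers. Removing a bias by estimating it repeatedly is the principle behind higher order influence functions \cite{RLTV} and the bootstrap chains of \cite{KZ}. The lower bound uses priors with matching moments, as in \cite{LNS}.

The need for two independent transitions from one state is known in reinforcement learning as the double sampling problem. Using the next increment as the second sample was proposed in \cite{ZY}, where it leaves a bias. Our local statistic was guided by the theory of reciprocal diffusions \cite{RT}, which identifies the features of a drift that its bridges determine. Stream matrices are a standard tool in homogenization \cite{FP}.

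\subsection{Organization of Paper}

Section \ref{S:main} states the conditions and results. Section \ref{S:upper} reduces the upper bound to Proposition \ref{P:key}, which is proved in Section \ref{S:key}. Section \ref{S:lower} proves the lower bound. Section \ref{S:insights} discusses the exponents and their meaning for learning algorithms. Standard estimates are collected in Appendix \ref{S:app}.

\section{Main Results}\label{S:main}

We prove an upper bound and a matching lower bound. The first two conditions are used in both.

\begin{condition}\label{C:model}
The dimension is $m\ge3$. The drift belongs to $\mathcal F_\beta=\{f:\norm{f}_{C^\beta(\T;\R^m)}\le R\}$, where $\beta,R>0$. Under $\PP_f$, the process $X$ is the stationary solution of (\ref{eq:sde}), and it is observed continuously on $[0,T]$.
\end{condition}

\begin{condition}\label{C:F}
The function $F(x,s,y,z)$ is $C^\infty$ on $\T\times(0,\infty)\times\R^m\times\R^m$, and $P\in\{1,2,\dots,\infty\}$. If $P<\infty$, then $F$ is a polynomial of degree at most $P$ in $(y,z)$.
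\end{condition}

Put $r=\min_{1\le p\le P}r_p$, with $r_p$ as in (\ref{eq:rp}). The minimum is attained because $r_p\to\infty$, and $r\le r_1=1/2$.

\begin{theorem}\label{T:upper}
Assume Conditions \ref{C:model} and \ref{C:F}, and let $\varepsilon,\beta_0>0$. There are estimators $\hat\Phi_T$, depending only on $m,F,\varepsilon,\beta_0$, such that for every $\beta>\beta_0$,
\[
\lim_{T\to\infty}\ \sup_{f\in\mathcal F_\beta}\PP_f\big(|\hat\Phi_T-\Phi(f)|>T^{-r+\varepsilon}\big)=0 .
\]
\end{theorem}

The lower bound requires that the degree really is $P$.

\begin{condition}\label{C:nondeg}
Let $F_0(y)=\int_\T F(x,1,y,0)\,dx$. If $P<\infty$, then $F_0$ has degree exactly $P$. If $P=\infty$, then $F_0$ is not a polynomial on the ball $\{|y|<R\}$.
\end{condition}

\begin{theorem}\label{T:lower}
Assume Conditions \ref{C:model}, \ref{C:F} and \ref{C:nondeg}. For every $\varepsilon>0$,
\[
\liminf_{T\to\infty}\ \inf_{\hat\Phi_T}\ \sup_{f\in\mathcal F_\beta}\PP_f\big(|\hat\Phi_T-\Phi(f)|>T^{-r-\varepsilon}\big)\ge\frac12 ,
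\]
where the infimum is over all estimators based on $(X_t)_{0\le t\le T}$.
\end{theorem}

When both conclusions hold, we call $r$ the \emph{minimax exponent}. The following cases are immediate.

\begin{corollary}\label{C:examples}
Assume Condition \ref{C:model}.
\begin{enumerate}
\item The entropy production rate (\ref{eq:ep}), and the objective (\ref{eq:gbar}) for a fixed $C^\infty$ model $f_\theta$, have minimax exponent
\[
\begin{cases}
1/2, & m\le4\beta,\\
4\beta/(4\beta+m), & 4\beta\le m\le4\beta+4,\\
\beta/(2\beta+1), & m\ge4\beta+4 .
\end{cases}
\]
\item For smooth $G$, the functional $\int G(x,\pi(x))\,dx$ can be estimated at rate $T^{-1/2+\varepsilon}$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}

An entire objective function can be estimated at the same rate as one of its values.

\begin{corollary}\label{C:uniform}
Assume Condition \ref{C:model}. Let $F$ depend smoothly on a further parameter $\theta\in\R^k$ and satisfy Condition \ref{C:F} for each $\theta$. For compact $\Theta\subset\R^k$ and $\varepsilon>0$, there are estimators such that
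\[
\sup_{\theta\in\Theta}|\hat\Phi_T(\theta)-\Phi(f,\theta)|\le T^{-r+\varepsilon}
\]
with probability tending to one, uniformly over $\mathcal F_\beta$.
\end{corollary}

Both proofs use the following description of $r_p$. The function
\[
\Gamma(\gamma)=\min\{\gamma,\ (m\gamma-1)/2\}
\]
is increasing and concave. Solving two linear equations shows that
\begin{equation}\label{eq:balance}
r_p=p\beta\gamma_p^*,\qquad\text{where }\gamma_p^*\text{ is the solution of}\quad p\beta\gamma=\tfrac12-(p-1)\Gamma(\gamma).
\end{equation}

Throughout, $T$ is large. The letter $K$ denotes a constant that is independent of $T$ and $f$ and may differ between occurrences. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le K(\log T)^Kb$. We set
\[
\mathcal L=\tfrac12\Delta+f\cdot\nabla,\qquad J=\pi f,\qquad \mathbf f=(1,f),\qquad d\mathbf X_t=(dt,dX_t).
\]
Here $\Delta$ is the Laplacian. Stationarity of $\pi$ means that $\frac12\Delta\pi=\dv J$.

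\section{Proof of the upper bound}\label{S:upper}

We may assume that $\varepsilon<1/2$ and $\beta_0<1$. The exponent $r$ is continuous in $\beta$ and equals $1/2$ for $\beta\ge m/4$. In the analysis we may therefore assume that $\beta$ is a non-integer smaller than $m$. All orders of expansion and all powers of $T$ chosen in the construction depend only on $m,\varepsilon,\beta_0$.

Cut the path into a bounded number of blocks, separated by gaps of length proportional to $T$. By Lemma \ref{L:basic}(a), their joint law is within $Ke^{-T/K}$ in total variation of that of independent blocks. A constant factor in $T$ does not affect exponents. We thus assume that we have a bounded number of independent stationary copies of $X$ on $[-1,T]$.

\subsection{Scales, atoms and monomials}

Write $g_\ell=\ell^{-m}g(\cdot/\ell)$ for a function $g$ on $\R^m$. Fix a radial $\varphi\in C_c^\infty(\R^m)$ with integral one and vanishing moments of orders $1,\dots,m+1$. Put $\psi=\varphi-\varphi_2$. By Newton's theorem, a radial $g\in C^\infty_c$ with zero integral is the Laplacian of a radial $C^\infty_c$ function, whose integral is $\frac1{2m}\int|x|^2g$. Applying this twice gives $\psi=\Delta^2\zeta$ with $\zeta\in C_c^\infty$.

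Set
\[
\ell_0=T^{-\varepsilon/(2m+4)},\qquad \delta=T^{-1/2}\ell_0^{-2m-3}\le\min\{\ell_0,\ T^{-1/2+\varepsilon}\}.
\]
A \emph{scale} is a number $\ell=2^{-i}\ell_0$ with $i\ge1$. Every continuous $g$ on $\T$ satisfies $g=\varphi_{\ell_0}*g+\sum_\ell\psi_\ell*g$, where the sum is over all scales.

An \emph{atom} of scale $\ell$ is a function
\begin{equation}\label{eq:atom}
A(\xi)=\ell\int(\Delta V)_\ell(y-\xi)\cdot J(y)\,dy ,
\end{equation}
where $V$ belongs to a fixed finite subset of $C^\infty_c(\R^m;\R^m)$. Atoms satisfy $|A|\le K\ell$ and $|\nabla A|\le K\ell^{\beta_0}$. Since $\psi_\ell=\ell^4\Delta^2\zeta_\ell$ and $\Delta\pi=2\dv J$, the finite set can be chosen so that
\begin{equation}\label{eq:atoms}
\psi_\ell*\pi,\qquad \psi_\ell*\Delta^{-1}(\partial_iJ_k-\partial_kJ_i),\qquad \ell\,\psi_\ell*J_k,\qquad \ell\,\psi_\ell*\partial_k\pi
\end{equation}
are all atoms of scale $\ell$.

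From the first block we compute the pilot estimates
\[
\bar\pi(x)=\frac1T\int_0^T\varphi_{\ell_0}(x-X_t)\,dt,\qquad \bar J(x)=\frac1T\int_0^T\varphi_{\ell_0}(x-X_t)\,dX_t .
\]
By Lemma \ref{L:basic}(b), their derivatives of order at most $m+2$ have standard deviation at most $KT^{-1/2}\ell_0^{-2m-2}$. By Sobolev embedding, with probability tending to one,
\begin{equation}\label{eq:pilot}
\norm{\bar\pi-\varphi_{\ell_0}*\pi}_{C^2}+\norm{\bar J-\varphi_{\ell_0}*J}_{C^2}\le\delta .
\end{equation}
We condition on the first block and assume (\ref{eq:pilot}). Then $\bar\pi$, $1/\bar\pi$, $\nabla\bar\pi$ and $\bar J$ are bounded by $K$. We call a quantity \emph{known} if it can be computed without $f$ and without the last block.

A \emph{tree} is a finite tree with a marked vertex $*$, in which each edge $e$ has a length $\ell_e$. Each vertex $v$ carries a variable $x_v\in\T$. The \emph{density} of the tree is
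\[
\mu(x)=\prod_{e=\{v,v'\}}\ell_e^{-m}\,\one\{|x_v-x_{v'}|\le\ell_e\}.
\]
A \emph{monomial} is a functional of the form
\begin{equation}\label{eq:monomial}
\mon=\int k(x)\cdot\mathbf f(x_*)\prod_{i=1}^nA_i(x_{v_i})\,\mu(x)\,dx ,
\end{equation}
where $n\ge0$, the $A_i$ are atoms, and $k$ is a known bounded measurable function with values in $\R^{1+m}$. We always require that there are at most $K$ vertices and atoms, and that every edge length and scale $\ell$ satisfies $T^{-K}\le\ell\lesssim\ell_0$. The \emph{mass} of $\mon$ is $M=\norm{k}_\infty$, and its \emph{weight} is $M\ell_0^n$. Clearly $|\mon|\le KM\ell_0^n$.

The next proposition is the main step of the paper. It is proved in Section \ref{S:key}.

\begin{proposition}\label{P:key}
A monomial of mass $M$ can be estimated from the last block with root mean square error $\tilde O(M\delta)$, uniformly in $k$ and $f$.
\end{proposition}

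\subsection{Proof of Theorem \ref{T:upper}}

The integrand of (\ref{eq:Phi}) is a smooth function of $(x,\pi,J,\nabla\pi)$. If $P<\infty$, it is a polynomial of degree at most $P$ in $(J,\nabla\pi)$. The triple $(\pi,J,\nabla\pi)$ is within $K\ell_0^{\beta_0}$ of $(\bar\pi,\bar J,\nabla\bar\pi)$. A Taylor expansion of bounded order around the latter therefore has remainder $O(1/T)$.

Decompose each difference into scales. Discard its low-frequency part, which is bounded by (\ref{eq:pilot}), and all scales below $T^{-1/\beta_0}$. Up to an error $\tilde O(\delta)$, the functional $\Phi(f)$ is then a sum of $\tilde O(1)$ terms
\begin{equation}\label{eq:I}
I=\int k(x)\prod_{i=1}^pU_i(x)\prod_{j}A_j(x)\,dx,\qquad 0\le p\le P .
\end{equation}
Here the number of factors is bounded, $k$ is known and bounded by $K$, and the $A_j$ are atoms of the form $\psi_\ell*\pi$. Each $U_i$ is a component of $\psi_{\ell_i}*(J,\nabla\pi)$. We number them so that $\ell_1\le\dots\le\ell_p$. Since $J$ and $\nabla\pi$ are bounded in $C^\beta$,
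\begin{equation}\label{eq:size}
|I|\le K\prod_{i=1}^p\ell_i^\beta .
\end{equation}

Define
\[
\nu(\ell)=\max\big\{1,\ \min\{\ell^{-1},(T\ell^m)^{-1/2}\}\big\},\qquad \nu_I=\prod_{i=2}^p\nu(\ell_i).
\]
We will estimate $I$ with error roughly $T^{-1/2}\nu_I$. Call an index $i\ge2$ \emph{coarse} if $\ell_i\ge T^{-1/(m-2)}$, and \emph{fine} otherwise. For a fine index, $\nu(\ell_i)=\ell_i^{-1}$.

\emph{Coarse factors.} By (\ref{eq:atoms}), $U_i(\xi)=\int(\Delta V)_{\ell_i}(y-\xi)\cdot J(y)\,dy$ for some $V$. For each coarse $i$, use a separate block to form the unbiased estimate
\[
\hat U_i(\xi)=\frac1T\int_0^T(\Delta V)_{\ell_i}(X_t-\xi)\cdot dX_t .
\]
Lemma \ref{L:sup} gives $\E\|\hat U_i\|_\infty^2\le KT^{\varepsilon'}\nu(\ell_i)^2$ for any fixed $\varepsilon'>0$. Let $I'$ be (\ref{eq:I}) with each coarse $U_i$ replaced by $\hat U_i$, and make the replacements one at a time. Each changes the integral by $\int g\,(\hat U_i-U_i)$, where $g$ is independent of the block used for $\hat U_i$. By Fubini's theorem and Lemma \ref{L:basic}(b), this change has conditional mean square at most $K\norm{g}^2_\infty/T$. Hence
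\[
\E|I'-I|^2\le KT^{-1+\varepsilon}\nu_I^2 .
\]

\emph{The remaining factors.} Each fine $U_i$ is $\ell_i^{-1}$ times an atom. If $p\ge1$, write
\[
U_1(x)=\int(\Delta V)_{\ell_1}(x_*-x)\cdot f(x_*)\,\pi(x_*)\,dx_* ,\qquad \pi=\bar\pi+\sum_{\ell\ge1/T}\psi_\ell*\pi+O(\delta).
\]
Given the $\hat U_i$, it follows that $I'$ is a sum of $\tilde O(1)$ monomials on a tree with two vertices, up to an error $O(M\delta)$. Their masses are at most
\[
M=K\prod_{\text{fine}}\ell_i^{-1}\prod_{\text{coarse}}\|\hat U_i\|_\infty .
\]
If $p=0$, then $I$ is already a monomial on one vertex, using the first component of $\mathbf f$. Proposition \ref{P:key} now gives an estimator $\hat I$ with root mean square error $\tilde O(T^{-1/2+2\varepsilon}\nu_I)$.

\emph{Thresholding.} Let $\tau_I=T^{-1/2+3\varepsilon}\nu_I$ and define
\[
\hat\Phi_T=\sum_I\hat I\,\one\{|\hat I|>2\tau_I\}.
\]
With probability tending to one, $|\hat I-I|\le\tau_I$ for all terms. On this event, each term contributes an error of at most $3\min\{|I|,\tau_I\}$. By (\ref{eq:size}), it remains to show that
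\begin{equation}\label{eq:opt}
\min\Big\{\prod_{i=1}^p\ell_i^\beta,\ T^{-1/2}\nu_I\Big\}\le T^{-r}.
\end{equation}

This is clear if $\nu_I=1$. Otherwise write $\ell_i=T^{-\gamma_i}$, so that $\nu(\ell_i)=T^{\max\{0,\Gamma(\gamma_i)\}}$. Let $q\ge2$ be the largest index with $\Gamma(\gamma_q)>0$, and let $\gamma$ be the average of $\gamma_2,\dots,\gamma_q$. Since $\gamma_1\ge\gamma$ and $\Gamma$ is concave, the two entries in (\ref{eq:opt}) are at most
\[
T^{-q\beta\gamma}\qquad\text{and}\qquad T^{-1/2+(q-1)\Gamma(\gamma)}.
\]
By (\ref{eq:balance}), the first is at most $T^{-r_q}$ when $\gamma\ge\gamma_q^*$, and the second is at most $T^{-r_q}$ when $\gamma\le\gamma_q^*$. Since $q\le P$, this proves (\ref{eq:opt}). The total error is $\tilde O(T^{-r+3\varepsilon})$, and the theorem follows because $\varepsilon$ is arbitrary. \qed

\begin{proof}[Proof of Corollary \ref{C:uniform}]
The proof above uses $F$ only through bounds on finitely many derivatives on a compact set, so it is uniform in $\theta\in\Theta$. Compute the estimator on $\lceil\log^2T\rceil$ equal blocks, separated by gaps of the same length, and take the median. By mixing and Hoeffding's inequality, the median fails with probability at most $Ke^{-(\log T)^2/K}$. Take a union bound over a $T^{-1}$-net of $\Theta$, and use that $\Phi(f,\cdot)$ is Lipschitz.
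\end{proof}

\section{Proof of the estimate for monomials}\label{S:key}

Let
\[
Q_L=(1-L^2\mathcal L)^{-1},\qquad Q_L^0=\big(1-\tfrac{L^2}2\Delta\big)^{-1}.
\]
These are the transition operators of $X$ and of Brownian motion over an independent exponential time with mean $L^2$. We use the same symbols for their kernels. Operator norms are taken on $L^2(\T,dx)$.

Call a function on $\T$ a \emph{small field} if it has the form
\[
k_0+\sum_jk_jA_j+\tilde O(\delta),
\]
where the sum contains $\tilde O(1)$ atoms of scale at least $1/T$, and $k_0,k_j$ are known functions with $|k_0|\lesssim\ell_0$ and $|k_j|\lesssim1$. A small field is $\tilde O(\ell_0)$. An example is
\[
\omega=\pi/\bar\pi-1 .
\]

We need four lemmas, which are proved at the end of the section. In the first two, $T^{-K}\le L\lesssim\ell_0$ and $Du=(u,L\nabla u)$.

\begin{lemma}\label{L:expansion}
There is a matrix $\mathsf M$ of small fields, with Lipschitz constant at most $T^K$, such that
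\begin{equation}\label{eq:divform}
(1+\omega)(1-L^2\mathcal L)=1-\tfrac{L^2}2\Delta-D^*\mathsf MD .
\end{equation}
Moreover,
\begin{equation}\label{eq:series}
Q_L=\sum_{j\ge0}(Q_L^0D^*\mathsf MD)^j\,Q_L^0\,(1+\omega).
\end{equation}
Define the \emph{order} of a term as its number of factors $\mathsf M$ and $\omega$. A term of order $q$ has norm at most $\ell_0^{q/2}$.
\end{lemma}

The kernels in (\ref{eq:series}) are singular. The next lemma replaces them by bounded ones.

\begin{lemma}\label{L:regular}
Fix $q$ and $K_1$. There is a known convolution kernel $\tilde Q_L$ such that replacing $Q_L^0$ by $\tilde Q_L$ changes each term of order at most $q$ in (\ref{eq:series}) by at most $T^{-K_1}$ in norm. It satisfies
\begin{equation}\label{eq:kernel}
L^s|\nabla^s\tilde Q_L(x)|\le K\sum_\varrho(\varrho/L)^{2-s}\varrho^{-m}\,\one\{|x|\le\varrho\},\qquad s=0,1,2,
\end{equation}
where the sum is over dyadic $\varrho$ with $T^{-K}\le\varrho\lesssim L$.
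\end{lemma}

The third lemma provides the local statistic that measures an atom. We call it a \emph{probe}.

\begin{lemma}\label{L:probe}
Let $A$ be an atom of scale $\ell\ge T^{-K}$ and let $\xi\in\T$. There is a known function $b_\xi(y,y')$ with the following properties.
\begin{enumerate}
\item[(a)] It is a sum of at most $K$ products $b_\alpha(y)b'_\alpha(y')$. Each product is bounded by $K\ell^{-m}$ and vanishes unless $y$ and $y'$ are within $K\ell$ of $\xi$.
\item[(b)] The integral of $b_\xi(y,y')Q^0_\ell(y-y')$ in either variable is identically zero.
\item[(c)] If $Q_\ell^{(1)}$ is the part of order one in (\ref{eq:series}), then
\[
\sum_\alpha\langle b_\alpha,Q_\ell^{(1)}b'_\alpha\rangle=A(\xi)+\ell^{1-m}\int_{|y-\xi|\le K\ell}\mathcal E_\xi(y)\,dy ,
\]
where $\mathcal E_\xi$ is a small field whose known coefficients depend on $\xi$.
\end{enumerate}
\end{lemma}

The last lemma tells us in which order the path should visit the probes.

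\begin{lemma}\label{L:order}
Let $S$ be a set of $n+1$ vertices of a tree, containing $*$. One can list $S$ as $s_1,\dots,s_{n+1}=*$ and choose $L_1,\dots,L_n$ among the edge lengths so that:
\begin{enumerate}
\item[(a)] every edge on the path from $s_i$ to $s_{i+1}$ has length at most $L_i$;
\item[(b)] the integral of $\mu$ over the variables outside $S$ is at most $K\prod_iL_i^{-m}$.
\end{enumerate}
\end{lemma}

Together these lemmas give one step of bias correction.

\begin{lemma}\label{L:step}
Let $\mon$ be a monomial with mass $M$ and $n$ atoms. There is a statistic $Z$ of the last block such that $\operatorname{Var}Z\le KM^2/T$ and
\[
\E Z=\mon+\sum_j\mon_j+\tilde O(M\delta).
\]
The sum consists of $\tilde O(1)$ monomials, each of mass $\tilde O(M)$ and weight $\tilde O(M\ell_0^{n+1})$. The constants bounding their trees and scales depend only on those of $\mon$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:key}]
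Apply Lemma \ref{L:step} to $\mon$, then to each $-\mon_j$, and so on. Add up the statistics obtained in the first $s=\lceil(2m+4)/\varepsilon\rceil$ rounds. There are $\tilde O(1)$ of them, and each has standard deviation $\tilde O(MT^{-1/2})$. The monomials that remain have weight $\tilde O(M\ell_0^s)=\tilde O(M/T)$. The bias is therefore $\tilde O(M\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:step}]
Atoms are uniformly Lipschitz. At a cost $O(M/T)$, an atom at $*$ can be replaced by its average over a ball of radius $1/T$, which moves it to a new leaf. We may thus assume that $v_i\neq*$ for all $i$. Let $\ell_i$ be the scale of $A_i$, and let $b_i$ be its probe centered at $\xi_i=x_{v_i}$.

\medskip
\emph{Step 1: the statistic.} Attach a leaf $y_i$ to $v_i$ by an edge of length $K\ell_i$. Apply Lemma \ref{L:order} to these leaves together with $*$, and renumber the atoms in the resulting order. Write $y_{n+1}=x_*$. Note that $L_i\ge\ell_i$. If $\mu(x)\ne0$ and each pair $(y_i,y_i')$ lies within $K\ell_i$ of $\xi_i$, then
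\begin{equation}\label{eq:range}
|y_i'-y_{i+1}|\le K_0L_i
\end{equation}
for a constant $K_0$.

Let $N_i=(Q_{L_i})^{m+1}$ and $N_i^0=(Q^0_{L_i})^{m+1}$. The kernel $N_i^0$ is a mixture of heat kernels and is at least $L_i^{-m}/K$ on the ball of radius $2K_0L_i$. Its Fourier series shows that its $C^{m+1}$ norm is at most $T^K$. Take a smooth cutoff supported in that ball and equal to one on the ball of radius $K_0L_i$. Let $\chi_i$ be this cutoff divided by $N_i^0$. Then $|\chi_i|\le KL_i^m$, and the Fourier coefficients of $\chi_i$ have absolute sum at most $T^K$.

Define
\[
w(y_1,y_1',\dots,y_n,y_n',x_*)=\frac{\prod_i\chi_i(y_i'-y_{i+1})}{\bar\pi(y_1)}\int k(x)\prod_ib_i(y_i,y_i')\,\mu(x)\prod_{v\ne*}dx_v .
\]
By Lemmas \ref{L:probe}(a) and \ref{L:order}(b), the integral is at most $KM\prod_iL_i^{-m}$. Hence $|w|\le KM$.

Sample the path at $2n+1$ increasing times, the last of which is $t$, with independent gaps. The gap from $y_i$ to $y_i'$ is exponential with mean $\ell_i^2$. The gap from $y'_i$ to $y_{i+1}$, which we call the $i$th \emph{link}, is a sum of $m+1$ independent exponentials with mean $L_i^2$. Evaluate $w$ at the sampled points, multiply by the indicator that the gaps sum to at most one, and integrate over the gaps. Call the result $G_t$, and set
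\[
Z=\frac1T\int_0^TG_t\cdot d\mathbf X_t .
\]
Lemma \ref{L:basic}(b) gives $\operatorname{Var}Z\le KM^2/T$.

\medskip
\emph{Step 2: expansion of the mean.} The gaps sum to more than one with probability smaller than any power of $1/T$. By the Markov property,
\begin{equation}\label{eq:mean}
\E Z=\int k(x)\cdot\mathbf f(x_*)\,\Lambda(x_*)\,\mu(x)\,dx+O(M/T),\qquad \Lambda=(\mathsf B_1\mathsf N_1\cdots\mathsf B_n\mathsf N_n)^*(1+\omega).
\end{equation}
Here $\mathsf B_i$ has kernel $b_i(y,y')Q_{\ell_i}(y,y')$, and $\mathsf N_i$ has kernel $\chi_i(y'-y)N_i(y',y)$. The function $\Lambda$ also depends on the centers $\xi_i$.

Both $b_i(y,y')$ and $\chi_i(y'-y)$ are absolutely convergent sums of products of functions of one variable. Multiplying a kernel by either of them is therefore an operation defined on all bounded operators, and it increases the norm by a factor of at most $T^K$. In addition, $\mu\le T^K$, and $x_*$ is not one of the centers. Consequently, an error of norm $\eta\le1$ in one of the resolvents changes (\ref{eq:mean}) by at most $MT^K\eta$.

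Insert (\ref{eq:series}) for every resolvent. Since $\ell_0$ is a negative power of $T$, we can truncate at a bounded total order with error $O(M/T)$. For a given term, let $p_i$ be its order in $\mathsf B_i$, let $o_i$ be its order in $\mathsf N_i$, and let $o_0\in\{0,1\}$ be its order in the initial factor $1+\omega$.

\medskip
\emph{Step 3: terms of total order at most $n$.} By (\ref{eq:range}), a link of order zero has kernel $\chi_iN_i^0=1$ on the region of integration. By Lemma \ref{L:probe}(b), a term with $p_i=0$ therefore vanishes unless both $o_{i-1}\ge1$ and $o_i\ge1$.

Suppose that exactly $j\ge1$ of the $p_i$ are zero in a nonvanishing term. Then at least $j+1$ of $o_0,\dots,o_n$ are positive, and the total order is at least $(n-j)+(j+1)=n+1$. The only contribution of total order at most $n$ is thus the one with every $p_i=1$ and every $o_i=0$. By Lemma \ref{L:probe}(c), it equals
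\[
\int k(x)\cdot\mathbf f(x_*)\prod_{i=1}^n\Big(A_i(\xi_i)+\ell_i^{1-m}\int_{|y-\xi_i|\le K\ell_i}\mathcal E_{\xi_i}(y)\,dy\Big)\mu(x)\,dx .
\]
Expand the product. The first term is $\mon$. In each other term, at least one atom is replaced by a new leaf carrying a small field and an extra factor $\ell_i\le\ell_0$. Up to $\tilde O(M\delta)$, these terms are sums of monomials of mass $\tilde O(M)$ and weight $\tilde O(M\ell_0^{n+1})$.

\medskip
\emph{Step 4: terms of total order $q\ge n+1$.} Use Lemma \ref{L:regular} to replace every $Q^0$ by $\tilde Q$, with total error $O(M/T)$. Each resolvent becomes an absolutely convergent integral along a chain of new vertices. The edges carry derivatives of $\tilde Q$, and the vertices carry $q$ small fields in total.

Apply (\ref{eq:kernel}) to each edge $e$ and fix its length $\varrho_e$. There are $\tilde O(1)$ choices of lengths. Let $s_e\le2$ be the number of derivatives on $e$. A term of (\ref{eq:series}) with $j$ factors $\mathsf M$ has $j+1$ edges and at most $2j$ derivatives. So $\sum_e(2-s_e)\ge2$ within each resolvent.

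For the $i$th probe, the bound on $b_i$ supplies an edge from $v_i$ to $y_i$. The chain from $y_i$ to $y_i'$ extends this edge to a pendant path. Its coefficient $\prod_e(\varrho_e/\ell_i)^{2-s_e}$ is $\tilde O(1)$.

The chain of the $i$th link joins $y_i'$ to $y_{i+1}$ and so creates a cycle. Let $\varrho$ be the length of its longest edge. The link contains $m+1$ resolvents and $\varrho\lesssim L_i$, so
\[
\prod_e(\varrho_e/L_i)^{2-s_e}\lesssim(\varrho/L_i)^m .
\]
Delete the longest edge, bounding its density by $\varrho^{-m}$. Together with $\chi_i$, the total coefficient of the link is
\[
\tilde O\big(L_i^m\,\varrho^{-m}(\varrho/L_i)^m\big)=\tilde O(1).
\]
What remains of the chain is a pendant path at $y_i'$ and a pendant path at $y_{i+1}$.

The known part of the integrand is therefore bounded by $\tilde O(M)$ times a sum of $\tilde O(1)$ tree densities. Split it among these densities in proportion to their values, and substitute the expressions for the small fields. Each small field contributes an atom, a known factor $\tilde O(\ell_0)$, or an error $\tilde O(\delta)$. Up to $\tilde O(M\delta)$, we obtain $\tilde O(1)$ monomials of mass $\tilde O(M)$ and weight $\tilde O(M\ell_0^q)$. This completes the proof.
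\end{proof}

\subsection{Proof of Lemmas \ref{L:expansion}--\ref{L:order}}

\begin{proof}[Proof of Lemma \ref{L:expansion}]
Define
\[
H_{ik}=\sum_\ell\psi_\ell*\Delta^{-1}(\partial_iJ_k-\partial_kJ_i),\qquad j_0=\varphi_{\ell_0}*\big(J-\tfrac12\nabla\pi\big).
\]
The matrix $H$ is antisymmetric and bounded in $C^1$. By (\ref{eq:atoms}), its entries are small fields. Write $(\dv H)_k=\sum_i\partial_iH_{ik}$. Since $\Delta\pi=2\dv J$,
\begin{equation}\label{eq:stream}
J=\tfrac12\nabla\pi+j_0+\dv H .
\end{equation}
By antisymmetry of $H$,
\[
\pi\mathcal Lu=\dv\big((\tfrac\pi2\mathrm{Id}+H)\nabla u\big)+j_0\cdot\nabla u .
\]
Dividing by $\bar\pi$ gives
\[
(1+\omega)\mathcal Lu=\tfrac12\Delta u+\dv(a\nabla u)+c\cdot\nabla u ,
\]
where
\[
a=\frac\omega2\mathrm{Id}+\frac H{\bar\pi},\qquad c=\big(\tfrac12\mathrm{Id}+a\big)^{\!\top}\nabla\log\bar\pi+\frac{j_0}{\bar\pi}.
\]
Hence (\ref{eq:divform}) holds with
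\[
\mathsf M=\begin{pmatrix}-\omega&Lc^\top\\0&-a\end{pmatrix}.
\]
We have $j_0=\bar J-\frac12\nabla\bar\pi+O(\delta)$ and $L\lesssim\ell_0$, so the entries of $\mathsf M$ are small fields. The Lipschitz bound follows from (\ref{eq:pilot}).

For smooth $g$, the function $u=Q_Lg$ is $C^2$, and (\ref{eq:divform}) gives
\[
u=Q^0_LD^*\mathsf MDu+Q_L^0(1+\omega)g .
\]
Fourier symbols show that $Q_L^0$ and $DQ_L^0$ have norm at most one and that $\|DQ_L^0D^*\|\le2$. For large $T$, both $2\norm{\mathsf M}_\infty$ and $\norm{\omega}_\infty$ are at most $\ell_0^{1/2}$. Iterating the equation yields (\ref{eq:series}) and the norm bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:regular}]
Let $p_t^0$ be the heat kernel of Brownian motion on $\R^m$, and let $\kappa=T^{-K_2}$ with $K_2$ large. Define $\tilde Q_L$ as the function
\[
L^{-2}\int_{\kappa^2}^\infty e^{-t/L^2}p^0_t(x)\,dt
\]
multiplied by a smooth cutoff at radius $L\log^2T$. Gaussian bounds and $m\ge3$ give
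\[
|\nabla^s\tilde Q_L(x)|\le KL^{-2}(|x|+\kappa)^{2-s-m},
\]
which implies (\ref{eq:kernel}).

The part removed by the spatial cutoff has $W^{2,1}$ norm smaller than any power of $1/T$, uniformly in $\kappa$. The cutoff in time multiplies the symbol of $Q_L^0$ at frequency $\xi$ by $e^{-\kappa^2(L^{-2}+|\xi|^2/2)}$. Since $1-e^{-y}\le\sqrt y$, the difference $Q_L^0-\tilde Q_L$ maps each Sobolev space $H^s$ to $H^{s+1}$ with norm at most $\kappa T^K$. Both $Q_L^0$ and $\tilde Q_L$ map $H^s$ to $H^{s+2}$ with norm at most $T^K$. Multiplication by $\mathsf M$ has norm at most $T^K$ on $L^2$ and on $H^1$. None of these powers of $T$ depends on $K_2$.

Replace the factors $Q_L^0$ one at a time. If there are factors to the right of the difference, they produce a function in $H^1$ before $D^*$ is applied. The operator $D(Q_L^0-\tilde Q_L)$ thus acts on an $L^2$ function and returns one, and the factors to its left are bounded on $L^2$. The total change is at most $\kappa T^K$. Take $K_2\ge K+K_1$.
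\end{proof}

\begin{proof}[Proof of Lemma \ref{L:probe}]
Let $V$ be the field in (\ref{eq:atom}) and put $g=2\dv V$. Take $\chi\in C^\infty_c$ equal to one near the support of $V$, and define
\[
B^0(y,y')=\chi(y')\Big[g(y)+\Delta V(y)\cdot(y'-y)+\frac{g(y)}m|y'-y|^2\Big].
\]
On the diagonal $y'=y$ we have
\begin{equation}\label{eq:diag}
\nabla_{y'}B^0=\Delta V,\qquad(1-\tfrac12\Delta_{y'})B^0=0,\qquad(1-\tfrac12\Delta_y)B^0=\dv\Delta V-\tfrac12\Delta g=0 .
\end{equation}
Set
\[
B(y,y')=\bar\pi(\xi)\,\ell^{-m}B^0\Big(\frac{y-\xi}\ell,\frac{y'-\xi}\ell\Big),\qquad b_\xi=\big(1-\tfrac{\ell^2}2\Delta_y\big)\big(1-\tfrac{\ell^2}2\Delta_{y'}\big)B .
\]
The bracket in $B^0$ is a quadratic polynomial in $y'$. So $B$ is a finite sum $\sum_\alpha B_\alpha(y)B'_\alpha(y')$, and (a) holds with $Q^0_\ell b_\alpha=B_\alpha$ and $Q_\ell^0b'_\alpha=B'_\alpha$.

Integrating $b_\xi Q_\ell^0$ in $y'$ gives $(1-\frac{\ell^2}2\Delta_y)B$ on the diagonal, which is zero by (\ref{eq:diag}). The same argument applies to the other variable. This proves (b).

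Identity (\ref{eq:divform}), with $L=\ell$, gives
\[
D^*\mathsf MDB'_\alpha+\omega b'_\alpha=\ell^2(1+\omega)f\cdot\nabla B'_\alpha .
\]
We have $Q_\ell^{(1)}=Q^0_\ell D^*\mathsf MDQ_\ell^0+Q_\ell^0\omega$ and $(1+\omega)f=J/\bar\pi$. Therefore
\[
\sum_\alpha\langle b_\alpha,Q^{(1)}_\ell b'_\alpha\rangle=\ell\int\frac{\bar\pi(\xi)}{\bar\pi(y)}(\Delta V)_\ell(y-\xi)\cdot J(y)\,dy=A(\xi)+\int h\cdot J ,
\]
where $h(y)=\ell\,(\bar\pi(\xi)/\bar\pi(y)-1)(\Delta V)_\ell(y-\xi)$. The field $h$ is known, with $|h|\le K\ell^{2-m}$ and $|\nabla h|\le K\ell^{1-m}$. By (\ref{eq:stream}) and (\ref{eq:pilot}),
\[
J=\bar J+\tfrac12\nabla\sum_{\ell'}\psi_{\ell'}*\pi+\dv H+O(\delta).
\]
Substituting this and integrating the two middle terms by parts proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:order}]
We use induction on the number of edges. If $S=\{*\}$, integrate out the leaves one after another. Otherwise remove a longest edge, of length $L$. If $S$ lies in one component, integrate out the other component and apply the induction hypothesis.

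If $S$ meets both components, bound the density of the removed edge by $L^{-m}$. The integral then factorizes. Apply the induction hypothesis to each component, marking any vertex of $S$ in the one that does not contain $*$. Concatenate the two lists so that $*$ comes last, and assign the length $L$ to the junction.
\end{proof}

\section{Proof of the lower bound}\label{S:lower}

We use only divergence-free drifts. For these, $\pi=1$ and $\Phi(f)=\int F(x,1,f(x),0)\,dx$. By Condition \ref{C:nondeg}, for each integer $1\le p\le P$ there is a vector $c$ with $|c|<R$ such that the homogeneous polynomial
\[
\mathcal Q(v)=\nabla^pF_0(c)[v,\dots,v]
\]
is not identically zero. Fix $v$ with $\mathcal Q(v)\ne0$.

If $r=1/2$, take $p=1$ and compare the constant drifts $c$ and $c+T^{-(1+\varepsilon)/2}v$. The relative entropy of the two path laws tends to zero. The two values of $\Phi$ differ by at least $T^{-(1+\varepsilon)/2}/K$, and the theorem follows.

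From now on $r=r_p<1/2$ for some $p\ge2$. By (\ref{eq:rp}) and (\ref{eq:balance}), this implies
\begin{equation}\label{eq:regime}
m>2p\beta,\qquad\Gamma(\gamma_p^*)>0 .
\end{equation}

\emph{The perturbation.} We first find a smooth divergence-free field $U$, compactly supported in $(0,1)^m$, with $\int\mathcal Q(U)\neq0$. Take a unit vector $e\perp v$, a nonzero bump function $\chi\ge0$, and a smooth $1$-periodic function $h$ with $\int_0^1(h')^p\ne0$. Put
\[
g(x)=N^{-1}\chi(x)\,h(Ne\cdot x),\qquad U=v\,\partial_eg-e\,\partial_vg .
\]
Then $\dv U=0$ and $U=v\chi\,h'(Ne\cdot x)+O(1/N)$. As $N\to\infty$, the integral $\int\mathcal Q(U)$ tends to $\mathcal Q(v)\int\chi^p\int_0^1(h')^p$, which is nonzero. Fix $N$ large.

Let $\gamma=\gamma_p^*+\varepsilon/(2p\beta)$ and $\ell=1/\lceil T^\gamma\rceil$. Divide $\T$ into cubes of side $\ell$ with corners $x_j$, and set
\[
f_a=c+\rho\sum_ja_jU_j,\qquad U_j(x)=U\Big(\frac{x-x_j}\ell\Big),\qquad\rho=\kappa\ell^\beta .
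\]
For a small constant $\kappa>0$, we have $f_a\in\mathcal F_\beta$ whenever all $|a_j|\le1$.

Let $\lambda_\pm$ be the laws on $[-1,1]$ with densities $\frac12(1\pm\mathsf P_p)$, where $\mathsf P_p$ is the Legendre polynomial of degree $p$. Their moments agree up to order $p-1$ and differ at order $p$. Draw the $a_j$ independently from $\lambda_\pm$, and let $\PP_\pm$ be the resulting laws of the path.

\medskip
\emph{The functional separates the two priors.} Expand $F$ in each cube. The terms of degree less than $p$ have equal means under the two priors. The means of $\Phi(f_a)$ therefore differ by a nonzero constant times
\[
\rho^p\Big(\int\mathcal Q(U)+o(1)\Big).
\]
The cubes contribute independently, so the variance of $\Phi(f_a)$ is at most $K\ell^m$. By (\ref{eq:regime}), this is $o(\rho^{2p})$. Thus $\Phi(f_a)$ concentrates at two values that differ by at least $T^{-r-\varepsilon/2}/K$.

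\medskip
\emph{The path does not separate them.} Define
\[
S_j(t)=\rho\int_0^tU_j(X_s)\cdot(dX_s-c\,ds),\qquad I_j(t)=\rho^2\int_0^t|U_j(X_s)|^2\,ds .
\]
The initial law is uniform for every $a$, and the $U_j$ have disjoint supports. The likelihood of $f_a$ relative to the constant drift $c$ is therefore $\prod_j\exp(a_jS_j-a_j^2I_j/2)$. Under $\PP_\pm$, the drift of $X$ in its own filtration is its conditional mean
\[
c+\rho\sum_jU_j(X_t)\,g_\pm(S_j(t),I_j(t)),\qquad g_\pm(S,I)=\frac{\int a\,e^{aS-a^2I/2}\,\lambda_\pm(da)}{\int e^{aS-a^2I/2}\,\lambda_\pm(da)} .
\]

Put $\sigma=|S|+\sqrt I$. For $\sigma\le1$, expand the exponential in powers of $a$. The coefficient of $a^n$ is at most $c_n\sigma^n$ in absolute value, where $\sum_nc_n=e^{3/2}$. The two numerators then differ by $O(\sigma^{p-1})$. The two denominators differ by $O(\sigma^p)$ and are at least $e^{-3/2}$. Since also $|g_\pm|\le1$, for all $(S,I)$ we obtain
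\[
|g_+(S,I)-g_-(S,I)|\le K\sigma^{p-1}.
\]
Girsanov's theorem now bounds the relative entropy:
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_+\,\|\,\PP_-)\le K\rho^2\int_0^T\E_+\max_j\big(|S_j(t)|+I_j(t)^{1/2}\big)^{2p-2}\,dt .
\end{equation}

Let $\iota=\rho^2(\ell^2+T\ell^m)$. Then $\iota\le KT^{-2\beta\gamma-2\Gamma(\gamma)}$, which tends to zero by (\ref{eq:regime}). Given $a$, we have $S_j=\rho\int U_j\cdot dW+a_jI_j$. Lemma \ref{L:basic}(c) and the Burkholder--Davis--Gundy inequality show that $|S_j(t)|+I_j(t)^{1/2}$ has $L^q$ norm at most $K\sqrt\iota$ for each fixed $q$. There are polynomially many cubes. Taking $q$ large in (\ref{eq:KL}) gives, for any $\varepsilon'>0$,
\[
\mathrm{KL}(\PP_+\,\|\,\PP_-)\le KT^{1+\varepsilon'}\rho^2\iota^{p-1}\le KT^{1+\varepsilon'-2p\beta\gamma-2(p-1)\Gamma(\gamma)} .
\]
Since $\gamma>\gamma_p^*$, equation (\ref{eq:balance}) shows that the exponent is negative for small $\varepsilon'$. By Pinsker's inequality, the total variation distance between $\PP_+$ and $\PP_-$ tends to zero.

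Finally, comparing any estimator with the midpoint of the two means of $\Phi(f_a)$ gives a test between $\PP_+$ and $\PP_-$. Its two error probabilities sum to $1-o(1)$. They also sum to at most
\[
2\sup_{f\in\mathcal F_\beta}\PP_f\big(|\hat\Phi_T-\Phi(f)|>T^{-r-\varepsilon}\big)+o(1).
\]
This proves Theorem \ref{T:lower}. \qed

\section{Rate Analysis and Insights}\label{S:insights}

The exponent $r_p$ stops depending on the dimension once $m\ge2p(\beta+1)$. From then on it equals
\[
\frac{\beta}{2\beta+2-2/p}.
\]
These values decrease to $\beta/(2\beta+2)$ as $p\to\infty$. For non-polynomial functionals the degree that attains the minimum grows with $m$, so this limit is the best bound on the exponent that holds in all dimensions. The table gives the minimax exponents for $\beta=1$.
\begin{center}
\begin{tabular}{l|ccccccc}
Dimension $m$&4&6&8&12&16&20&$\to\infty$\\\hline
White noise, quadratic&1/2&2/5&1/3&1/4&1/5&1/6&0\\
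Diffusion, $P=2$&1/2&2/5&1/3&1/3&1/3&1/3&1/3\\
Diffusion, $P=3$&1/2&2/5&1/3&3/10&3/10&3/10&3/10\\
Diffusion, $P=\infty$&1/2&2/5&1/3&3/10&2/7&5/18&1/4
\end{tabular}
\end{center}

In \cite{SS20}, the correlation of the data produces a fluctuation term that must be shown to be small. For nonlinear functionals in high dimension, the same correlation is the source of the faster rate.

The results also show how far the parametric rate of SGDCT can extend to other losses. Suppose that $\Phi(f,\cdot)$ is uniformly strongly convex on a compact convex set $\Theta$, with an interior minimizer $\theta^*$. Apply Corollary \ref{C:uniform} to $\nabla_\theta F$, and choose $\hat\theta$ to minimize the norm of the estimated gradient. Then $|\hat\theta-\theta^*|\le KT^{-r+\varepsilon}$ with probability tending to one, where $P$ is the degree of $\nabla_\theta F$. For least squares, $P=1$ and $r=1/2$.

In general this exponent cannot be improved. For the loss $F=\frac12(\theta-\phi(y))^2$, the minimizer is $\int\phi(f)\,\pi$, to which Theorem \ref{T:lower} applies. If $\phi$ is quadratic and $m>4\beta$, no algorithm learns this minimizer at rate $T^{-1/2}$ uniformly over $\mathcal F_\beta$, although the objective is strongly convex in one parameter.

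\section{Conclusion}

We have found the minimax exponent for every non-degenerate smooth integral functional of the form (\ref{eq:Phi}), for a H\"older drift on a torus of dimension at least three. This includes the objective of SGDCT and the entropy production rate. The exponent stays above $\beta/(2\beta+2)$, because a single visit to a small region allows several measurements of the drift there.

The rates are determined only up to a factor $T^\varepsilon$, and we have not obtained limit laws. The constants and the number of correction steps grow with the dimension, so the estimator establishes what is statistically possible and is not proposed for practical use. Discrete observations, state-dependent diffusion matrices and non-compact state spaces are not treated here.

\appendix
\section{Preliminary Estimates}\label{S:app}

We use two classical facts. For bounded drift and $t\le1$, the transition density on $\R^m$ has upper and lower Gaussian bounds, with constants depending only on $m$ and $\norm{f}_\infty$ \cite{Ar}. On the torus, $\nabla\Delta^{-1}\dv$ is bounded on $L^q$ for $1<q<\infty$, and on $C^s$ for non-integer $s>0$, by the Calder\'on--Zygmund and Schauder estimates \cite{GT}.

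\subsection{Mixing and occupation times}

\begin{lemma}\label{L:basic}
The following bounds hold uniformly over $\mathcal F_\beta$.
\begin{enumerate}
\item[(a)] The transition density satisfies $p_t(x,y)\le K(1+t^{-m/2})$ and $\sup_x\norm{p_t(x,\cdot)-\pi}_{L^1}\le Ke^{-t/K}$. Also $K^{-1}\le\pi\le K$. If $\beta$ is not an integer, then $\norm{\pi}_{C^{1+\beta}}\le K$.
\item[(b)] Let $G_t=G((X_{t-s})_{0\le s\le1})$ with $G$ bounded and measurable. Then $T^{-1}\int_0^TG_t\cdot d\mathbf X_t$ has mean $\E[G_0\cdot\mathbf f(X_0)]$ and variance at most $K\norm{G}_\infty^2/T$.
\item[(c)] For fixed $q$, the time that $X$ spends during $[0,T]$ in a ball of radius $K\ell$ has $L^q$ norm at most $K(\ell^2+T\ell^m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Periodizing the Gaussian bounds gives the upper bound on $p_t$ and also $p_1\ge1/K$. Doeblin's argument gives mixing and the bounds on $\pi$. From $\nabla\pi=2\nabla\Delta^{-1}\dv(\pi f)$ we obtain first $\pi\in W^{1,q}$ for every finite $q$, and then the H\"older bound by iteration. This proves (a).

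For (b), use the It\^o isometry for the stochastic integral. For the time integral, the covariances decay exponentially by (a).

For (c), the expected occupation time from any starting point is at most
\[
\ell^2+K\ell^m\int_{\ell^2}^T(1+t^{-m/2})\,dt\le K(\ell^2+T\ell^m),
\]
because $m\ge3$. By the Markov property, the moment of integer order $q$ is at most $q!$ times the $q$th power of this bound.
\end{proof}

\subsection{Kernel estimates at coarse scales}

\begin{lemma}\label{L:sup}
Let $v\in C_c^\infty(\R^m;\R^m)$ and $T^{-1/(m-2)}\le\ell\le\ell_0$. Put $\hat U(\xi)=T^{-1}\int_0^Tv_\ell(X_t-\xi)\cdot dX_t$. For every $\varepsilon'>0$,
\[
\E\|\hat U\|_\infty^2\le KT^{\varepsilon'}\max\{1,(T\ell^m)^{-1}\}.
\]
\end{lemma}

\begin{proof}
Here $\ell^2\le T\ell^m$. Fix $q>m$. By Lemma \ref{L:basic}(c), the drift part of $\hat U(\xi)$ has $L^q$ norm at most $K$. By the same lemma and the Burkholder--Davis--Gundy inequality, the martingale part has $L^q$ norm at most $K(T\ell^m)^{-1/2}$. The same bounds hold for $\ell\nabla\hat U(\xi)$. Sobolev embedding on cubes of side comparable to $\ell$ gives
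\[
\|\hat U\|_\infty^q\le K\ell^{-m}\int\big(|\hat U|^q+|\ell\nabla\hat U|^q\big).
\]
Take expectations and choose $q$ large.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ar} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 1968.

\bibitem{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 1988.

\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.

\bibitem{BDS} S. Bourguin, S. S. Dhama and K. Spiliopoulos. Quantitative fluctuation analysis for continuous-time stochastic gradient descent via Malliavin calculus. arXiv:2603.07149, 2026.

\bibitem{DR} A. Dalalyan and M. Rei\ss. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137, 2007.

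\bibitem{DN} D. L. Donoho and M. Nussbaum. Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity} 6, 1990.

\bibitem{FP} A. Fannjiang and G. Papanicolaou. Convection enhanced diffusion for periodic flows. \emph{SIAM J. Appl. Math.} 54, 1994.

\bibitem{FR} A. Frishman and P. Ronceray. Learning force fields from stochastic trajectories. \emph{Phys. Rev. X} 10, 2020.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{JQQ} D.-Q. Jiang, M. Qian and M.-P. Qian. \emph{Mathematical Theory of Nonequilibrium Steady States}. Lecture Notes in Mathematics 1833, Springer, 2004.

\bibitem{KP} G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 1996.

\bibitem{KZ} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021.

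\bibitem{Kut} Yu. A. Kutoyants. \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{NR} R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48, 2020.

\bibitem{RLTV} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.

\bibitem{RT} S. Roelly and M. Thieullen. Duality formula for the bridges of a Brownian diffusion: application to gradient drifts. \emph{Stochastic Process. Appl.} 115, 2005.

\bibitem{SS17} J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time. \emph{SIAM J. Financial Math.} 8, 2017.

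\bibitem{SS20} J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time: a central limit theorem. \emph{Stochastic Systems} 10, 2020.

\bibitem{Str} C. Strauch. Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. \emph{Ann. Statist.} 46, 2018.

\bibitem{TLRV} E. Tchetgen, L. Li, J. Robins and A. van der Vaart. Minimax estimation of the integral of a power of a density. \emph{Statist. Probab. Lett.} 78, 2008.

\bibitem{ZY} Y. Zhu and L. Ying. Borrowing from the future: an attempt to address double sampling. \emph{Mathematical and Scientific Machine Learning}, PMLR 107, 2020.

\end{thebibliography}

\end{document}
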